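# Linear Unlearning for Cross-Validation of Networks With Many Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear unlearning replaces each of the $N$ retrainings in leave-one-out cross-validation by one Newton step. Hansen and Larsen found the resulting error to be $o(1/N)$ for a network of fixed size. When the number $d$ of inputs is comparable to $N$, existing bounds are of order $N^{-1/2}$ and concern convex models. We prove that the error is at most $d/N^2$, up to logarithms, for smooth multilayer networks of bounded width and depth and for every $d$ up to a multiple of $N$. The cost need not be convex, the inputs need not be Gaussian, and the targets may be chosen adversarially. Stability is required only of the training run on the full data set.

An example shows that the rate is optimal up to logarithms. We also bound the error in estimating the test error, and the distance between the leave-one-out ensemble and the single network.

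## 1 Introduction

Let a neural network with $d$ inputs be trained on $N$ examples, and suppose that its test error must be estimated from these same examples. Leave-one-out (LOO) cross-validation does this at the price of $N$ further training runs. *Linear unlearning* (Hansen & Larsen, 1996) replaces each run by a Newton step from the trained weights, a device that goes back to (Pregibon, 1981) for logistic regression. Theorem 2 of Hansen and Larsen states that the LOO test error is recovered to within $o(1/N)$. Their argument keeps the network fixed as $N$ grows, and it presupposes that retraining moves the weights only a little.

For a fixed number of weights, the rate was improved to $O(1/N^2)$ under curvature conditions on the leave-one-out costs (Wilson, Kasy & Mackey, 2020); see also (Beirami *et al.*, 2017). For $d$ proportional to $N$, the rate $N^{-1/2}$, up to logarithms, was obtained for smooth generalized linear models with Gaussian inputs (Rad & Maleki, 2020). Later work admits nonsmooth convex regularizers (Lin *et al.*, 2026), and the rate $N^{-1/2}$ is now known for every finite strongly convex regularizer (Bellec, 2026). For Gaussian logistic regression with $d\ll\sqrt N$, the error in the weights is of order $d/N^2$ up to logarithms (Rubinstein & Hopkins, 2026).

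These high-dimensional results do not cover networks whose hidden layers are trained. For such networks, the test error can be estimated by carrying extra quantities along the gradient descent iterations (Han & Imaizumi, 2025). Local minima of non-convex costs have also been characterized for Gaussian inputs (Montanari & Saeed, 2026). Neither work gives the error of linear unlearning.

In this paper we determine that error. The main result, Theorem 2, gives the rate $d/N^2$ against actual retraining by gradient descent. Thus the accuracy $o(1/N)$ persists until $d$ is within a logarithmic factor of $N$. In the proportional regime the rate improves from $N^{-1/2}$ to $N^{-1}$, up to logarithms, and convexity is no longer needed.

The difficulty is that the Hessian of a trained network depends on the inputs in an unknown way. We therefore prove that distinct examples interact weakly for *all* possible values of the second derivatives of the losses at once. The same bound, applied to the whole training trajectory, shows that the retrained weights stay close to the original ones.

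## 2 Linear Unlearning With Many Inputs

Write the weights as $w=(W,a)$. Here $W$ is the $H\times d$ matrix of the first layer, and $a\in\mathbb R^m$ contains the thresholds and all later layers. Example $\alpha$ sees the weights only through $z_\alpha(w)=(Wx_\alpha,a)\in\mathbb R^k$, where $k=H+m$. The cost is

$$C(w)=\sum_{\alpha=1}^N\epsilon_\alpha(w)+R(w),\qquad \epsilon_\alpha(w)=\ell_\alpha(z_\alpha(w)),\qquad R(w)=\tfrac N2\,w^\top Qw. \tag{1}$$

The target is part of the function $\ell_\alpha$. Training is by gradient descent with a fixed step $0<\eta\le1$:

$$w_{t+1}=w_t-\frac\eta N\nabla C(w_t). \tag{2}$$

Let $w_t^\beta$ be the run for $C_\beta=C-\epsilon_\beta$ from the same point $w_0$. Denote the limits by $\widehat w$ and $\widehat w_\beta$. Linear unlearning predicts $\widehat w_\beta$ by

$$\widetilde w_\beta=\widehat w+J_\beta^{-1}g_\beta,\qquad J_\beta=\nabla^2C_\beta(\widehat w),\qquad g_\beta=\nabla\epsilon_\beta(\widehat w). \tag{3}$$

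By convention, a run without a limit returns $w_0$, and $\widetilde w_\beta=\widehat w$ if $J_\beta$ is singular. We compare

$$E_{\rm LOO}=\frac1N\sum_\beta\epsilon_\beta(\widehat w_\beta)\qquad\text{and}\qquad\widetilde E_{\rm LOO}=\frac1N\sum_\beta\epsilon_\beta(\widetilde w_\beta). \tag{4}$$

We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. A single number $\Lambda\ge2$ controls all the assumptions.

- **A1.** $N\ge3$, $1\le d\le\Lambda N$ and $k\le\Lambda$. The matrix $Q$ is symmetric and nonrandom, with $\|Q\|\le\Lambda$.
- **A2.** Each $\ell_\alpha$ has continuous derivatives of orders one to four, with norms at most $\Lambda$.
- **A3.** The inputs are independent and $|\mathbb Ex_\alpha|\le\Lambda$. The law of each input satisfies the logarithmic Sobolev inequality $\mathrm{Ent}(\phi^2)\le2\Lambda^2\,\mathbb E|\nabla\phi|^2$.

The inequality in A3 holds, for instance, for every $\Lambda$-Lipschitz image of a standard Gaussian vector. It passes to product measures. For functions $\phi$ of the $N\times d$ input matrix $X$, it implies (Ledoux, 2001, chapter 5)

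$$\operatorname{Var}\phi\le\Lambda^2\,\mathbb E\|\nabla\phi\|_F^2,\qquad \Pr(|\phi-\mathbb E\phi|\ge t)\le2e^{-t^2/2\Lambda^2}\ \text{ if $\phi$ is 1-Lipschitz}. \tag{5}$$

Put $M_t=I-\frac\eta N\nabla^2C(w_t)$. We call the run (2) **$\Lambda$-stable** if

$$|w_t-\widehat w|\le\Lambda e^{-t/\Lambda}\quad\text{and}\quad\|M_{t-1}\cdots M_s\|\le\Lambda e^{-(t-s)/\Lambda}\qquad(0\le s\le t). \tag{6}$$

A stable run may pass through regions of negative curvature. If $w_0=\widehat w$ is any stationary point with $\Lambda^{-1}I\preceq\frac\eta N\nabla^2C(\widehat w)\preceq I$, the constant run is stable. Hence retraining from the trained weights is covered under a quantitative form of the nonsingular Hessian assumption of Hansen and Larsen.

We write $A\lesssim A'$ if $A\le(\Lambda\log N)^cA'$ for an absolute constant $c$, and we put $\gamma=d/N$. Note that $\gamma\lesssim1$.

### 2.1 Interaction Between Examples

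Define $P_\alpha w=z_\alpha(w)/\sqrt N$, and let $P$ be the matrix obtained by stacking the $P_\alpha$. Let $\Xi=X-\mathbb EX$, with rows $\xi_\alpha$. For an $N\times d$ matrix $U$ with rows $u_\alpha$, put

$$\omega(U)=1+\|U\|/\sqrt N+\max_\alpha|u_\alpha|/\sqrt d.$$

Apply (5) to the entries of $\Xi$, and to $u^\top\Xi v$ with $u,v$ in $1/4$-nets of the unit spheres. It follows that each fixed moment of $\omega(\Xi)$ is $\lesssim1$. It also follows that, for some $\Gamma_0\lesssim1$, the event $\Omega=\{\omega(\Xi)\le\Gamma_0\}$ has probability at least $1-N^{-10}$. Set $\Gamma=\Gamma_0+2\Lambda^2$ and $B=7\Gamma^9$. On $\Omega$,

$$\|P\|\le\Gamma,\qquad\|P_\alpha\|\le\Gamma\sqrt\gamma. \tag{7}$$

To treat $T$ steps of training together, let $\mathbf P_\alpha=I_T\otimes P_\alpha$. For square matrices $A$ and $D_\alpha$ of the appropriate sizes, define

$$L=A+\sum_\alpha\mathbf P_\alpha^\top D_\alpha\mathbf P_\alpha,\qquad L_\beta=L-\mathbf P_\beta^\top D_\beta\mathbf P_\beta,\qquad G_{\alpha\beta}=\mathbf P_\alpha L^{-1}\mathbf P_\beta^\top. \tag{8}$$

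**Theorem 1** *Assume A1 and A3. Fix $T\lesssim1$ and a nonrandom matrix $A$. On $\Omega$, outside an event of probability at most $N^{-10}$, the following hold simultaneously for all $D_1,\dots,D_N$ with $\|D_\alpha\|\le\Gamma$ and $\|L^{-1}\|\le\Gamma$.*

1. $\sum_{\alpha\ne\beta}\|G_{\alpha\beta}\|_F^4\lesssim\gamma^2$, *where the sum is over both indices.*
2. $\sum_\beta\big|\sum_{\alpha\ne\beta}b_\alpha\,q(G_{\alpha\beta})\big|\lesssim\gamma$ *for every $b\in[-1,1]^N$ and every monomial $q$ of degree three in the entries.*
3. *The number of $\beta$ for which $L_\beta$ is singular or $\|L_\beta^{-1}\|>B$ is $\lesssim\gamma$.*

**Proof** Replacing each of $A,D_\alpha$ by its dilation, $Z\mapsto\left(\begin{smallmatrix}0&Z\\Z^\top&0\end{smallmatrix}\right)$, dilates $L$ and $L_\beta$ and doubles $T$. We may therefore assume that all these matrices are symmetric. The size $n$ of $D_\alpha$ satisfies $n\lesssim1$, and the size of $L$ is $\lesssim N$.

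*Step 1: a bounded substitute for the inverse.* Let $r=\lceil\log N\rceil$, and let $\zeta$ run over the $2r$ roots of $(2\Gamma\zeta)^{2r}=-1$. Define

$$\chi(t)=\frac1{1+(2\Gamma t)^{2r}}=-\frac1{2r}\sum_\zeta\frac\zeta{t-\zeta},\qquad f(t)=\frac{1-\chi(t)}t=\frac1{2r}\sum_\zeta\frac1{t-\zeta}.$$

Then $|f|\le2\Gamma$ on the real line, and $|\operatorname{Im}\zeta|\ge1/(2r\Gamma)$. By the resolvent identity, $f$ and $\chi$ are Lipschitz on symmetric matrices in the Frobenius norm, with constants $\lesssim1$. Since $\chi(t)\le1/N$ for $|t|\ge1/\Gamma$,

$$\|\chi(L)\|_F\lesssim1,\qquad\|L^{-1}-f(L)\|_F\lesssim1. \tag{9}$$

Take a matrix $U$ and symmetric matrices $D'_\alpha$ of norm at most $\Gamma$. Primes denote the objects obtained by replacing $P_\alpha w$ with $(Wu_\alpha,0)/\sqrt N$ and $D_\alpha$ with $D'_\alpha$, except that we define $G'_{\alpha\beta}=\mathbf P'_\alpha f(L')\mathbf P_\beta'^\top$.

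*Step 2: nonrandom coefficients.* Fix $\theta=(D',b,b',q)$ with $b,b'\in\{\pm1\}^N$, and take $U=\Xi$. For a root $\zeta$, let $\mathcal R=(L'-\zeta)^{-1}$. Let $\mathcal R_\alpha$ and $\mathcal R_{\alpha\beta}$ be the same resolvent with the indicated examples removed. All have norm $\lesssim1$. As in the leave-two-out analysis of convex estimators (El Karoui, 2018), two uses of the resolvent identity give, for $\alpha\ne\beta$,

$$\mathbf P'_\alpha\mathcal R\mathbf P_\beta'^\top=\big(I-\mathbf P'_\alpha\mathcal R\mathbf P_\alpha'^\top D'_\alpha\big)\big(\mathbf P'_\alpha\mathcal R_{\alpha\beta}\mathbf P_\beta'^\top\big)\big(I-D'_\beta\mathbf P'_\beta\mathcal R_\alpha\mathbf P_\beta'^\top\big). \tag{10}$$

The outer factors have norm $\lesssim\omega^2$. Each entry of the middle factor has the form $\xi_\alpha^\top Y\xi_\beta/N$, where $\|Y\|\lesssim1$ and $Y$ is independent of $(\xi_\alpha,\xi_\beta)$. By (5) applied to $\xi_\alpha$, each fixed $L^p$ norm of such an entry is $\lesssim\sqrt d/N$. The same then holds for $\|G'_{\alpha\beta}\|_F$. In particular,

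$$\mathbb E\sum_{\alpha\ne\beta}\|G'_{\alpha\beta}\|_F^4\lesssim\gamma^2. \tag{11}$$

Differentiate with respect to $U$ in a direction of Frobenius norm one. The derivatives of $\mathbf P'$ and $L'$ have Frobenius norms $\lesssim1/\sqrt N$ and $\lesssim\omega/\sqrt N$, respectively. Hence the derivative of the whole block matrix $G'$ has Frobenius norm $\lesssim\omega^3/\sqrt N$. Since $\|\mathbf P'_\alpha\|\le\omega\sqrt\gamma$, the derivative of an outer factor in (10) has norm $\lesssim\omega^3\sqrt d/N$. By (5), the entries of the outer factors have standard deviation $\lesssim\sqrt d/N$.

By (10), $q(G'_{\alpha\beta})$ is a combination of $\lesssim1$ products, with coefficients at most one. Each product contains six entries of outer factors and three entries of middle factors. Replace the outer entries by their means, one at a time. By Hölder's inequality, this changes the expectation by $\lesssim(\sqrt d/N)^4\lesssim d/N^3$.

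For the remaining product, let $\mathcal T_\alpha=\mathbb E\xi_\alpha^{\otimes3}$. We bound this tensor by a standard use of the Poincaré inequality; compare (Eldan, 2013). If $S$ is symmetric with $\|S\|_F=1$, then (5) gives $\operatorname{Var}(\xi_\alpha^\top S\xi_\alpha)\le4\Lambda^4$. Thus $|\mathbb E[\xi_{\alpha i}\,\xi_\alpha^\top S\xi_\alpha]|\le2\Lambda^3$ for each coordinate $i$, and $\|\mathcal T_\alpha\|_F^2\le4\Lambda^6d$. Conditionally on the other inputs,

$$\Big|\mathbb E\prod_{j=1}^3\xi_\alpha^\top Y_j\xi_\beta\Big|=\big|\langle\mathcal T_\alpha,(Y_1\otimes Y_2\otimes Y_3)\mathcal T_\beta\rangle\big|\lesssim d.$$

Consequently $|\mathbb Eq(G'_{\alpha\beta})|\lesssim d/N^3$.

Put $\tau=\sum_{\alpha\ne\beta}b_\alpha b'_\beta\,q(G'_{\alpha\beta})$. We have shown that $|\mathbb E\tau|\lesssim\gamma$. The bound on the derivative of $G'$ gives $\|\nabla\tau\|_F^2\lesssim N^{-1}\omega^6\sum_{\alpha\ne\beta}\|G'_{\alpha\beta}\|_F^4$. By (5) and the moment bounds above, $\operatorname{Var}\tau\lesssim\gamma^2/N$. Therefore

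$$\mathbb E|\tau|\lesssim\gamma. \tag{12}$$

Finally, $L'_\beta$ is independent of $\xi_\beta$, and $\mathbb E\,\mathbf P_\beta'^\top\mathbf P'_\beta\preceq\Lambda^2I/N$. Hence

$$\mathbb E\sum_\beta\frac{\|\mathbf P'_\beta\chi(L'_\beta)\|_F^2}{1+\|\chi(L'_\beta)\|_F^2}\le\Lambda^2. \tag{13}$$

Let $\mathcal U_\theta$ be the set of $U$ with $\omega(U)\le\Gamma_0$ for which the three quantities averaged in (11)–(13) are at most ten times the stated bounds. By Markov's inequality, $\Pr(\Xi\in\mathcal U_\theta)\ge1/2$.

*Step 3: all coefficients.* The Frobenius distance from $\Xi$ to $\mathcal U_\theta$ is 1-Lipschitz, and it vanishes with probability at least $1/2$. By (5), its mean is at most $2\Lambda$, and it exceeds $2\Lambda+t$ with probability at most $2e^{-t^2/2\Lambda^2}$.

Let each $D'_\alpha$ range over an $N^{-1/2}$-net, in Frobenius norm, of the symmetric matrices of norm at most $\Gamma$. The net can be chosen with at most $(1+2\Gamma\sqrt{nN})^{n^2}$ points. The logarithm of the number of choices of $\theta$ is then $\lesssim N$. By a union bound, outside an event of probability $N^{-10}$, the matrix $\Xi$ is within distance $\lesssim\sqrt N$ of *every* such $\mathcal U_\theta$. So is $X$, because $\|X-\Xi\|_F\le\Lambda\sqrt N$.

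Now let $D$ be as in the theorem, and let $b,b',q$ be given. Choose $D'$ in the net with $\sum_\alpha\|D_\alpha-D'_\alpha\|_F^2\le1$. Then choose $U\in\mathcal U_\theta$ with $\|X-U\|_F\lesssim\sqrt N$. We have

$$\|\mathbf P-\mathbf P'\|_F^2=T\big(H\|X-U\|_F^2/N+m\big)\lesssim1.$$

It follows that $\|L-L'\|_F\lesssim1$. By (9) and (7), the difference $\Theta=G-G'$ satisfies

$$\sum_{\alpha,\beta}\|\Theta_{\alpha\beta}\|_F^2\lesssim1,\qquad\max_{\alpha,\beta}\|\Theta_{\alpha\beta}\|_F\lesssim\gamma. \tag{14}$$

Thus $\sum\|\Theta_{\alpha\beta}\|_F^4\lesssim\gamma^2$, which proves part 1. Moreover,

$$|q(G_{\alpha\beta})-q(G'_{\alpha\beta})|\le6\|G'_{\alpha\beta}\|_F^2\|\Theta_{\alpha\beta}\|_F+6\|\Theta_{\alpha\beta}\|_F^3.$$

By Cauchy–Schwarz and (14), the sum of the right side over $\alpha\ne\beta$ is $\lesssim\gamma$. Since $|\tau|\lesssim\gamma$ at $U$, and the signs $b'$ were arbitrary, part 2 follows for $b\in\{\pm1\}^N$. It extends to $[-1,1]^N$ by convexity.

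*Step 4: removing one example.* Let $S_\beta=\mathbf P'_\beta f(L'_\beta)\mathbf P_\beta'^\top$, so that $\|S_\beta\|\le2\Gamma^3$. Since $tf(t)=1-\chi(t)$,

$$f(L')(L'-L'_\beta)f(L'_\beta)=f(L'_\beta)-f(L')-\chi(L')f(L'_\beta)+f(L')\chi(L'_\beta).$$

Multiplying by $\mathbf P'_\beta$ on the left and by $\mathbf P_\beta'^\top D'_\beta$ on the right gives

$$\big\|(I-G'_{\beta\beta}D'_\beta)(I+S_\beta D'_\beta)-I\big\|\lesssim\|\mathbf P'_\beta\chi(L')\|_F+\|\mathbf P'_\beta\chi(L'_\beta)\|_F.$$

Both $L'$ and $L'_\beta$ are within Frobenius distance $\lesssim1$ of $L$. By (9), $\|\chi(L')\|_F\lesssim1$ and $\|\chi(L'_\beta)\|_F\lesssim1$. Using $\|\mathbf P'\|\le\Gamma$ and the bound inherited from (13), the squares of the right side sum to $\lesssim1$. By (14) and the choice of $D'$, we obtain

$$\sum_\beta\big\|(I-G_{\beta\beta}D_\beta)(I+S_\beta D'_\beta)-I\big\|^2\lesssim1.$$

For all but $\lesssim1$ indices the norm in this sum is at most $1/2$, and then $\|(I-G_{\beta\beta}D_\beta)^{-1}\|\le6\Gamma^4$. For these indices the matrix inversion lemma,

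$$L_\beta^{-1}=L^{-1}+L^{-1}\mathbf P_\beta^\top D_\beta(I-G_{\beta\beta}D_\beta)^{-1}\mathbf P_\beta L^{-1},$$

gives $\|L_\beta^{-1}\|\le B$.

If $\|G_{\beta\beta}D_\beta\|\le1/2$ for every $\beta$, the same formula shows that there are no exceptions. Otherwise (7) gives $1\lesssim\gamma$, and the number of exceptions is again $\lesssim\gamma$. ■

The constant $B$ does not depend on $T$. This will let us choose the number of training steps in terms of $B$.

### 2.2 The LOO Test Error

**Theorem 2** *Assume A1 and A3, and put $K=(\Lambda\log N)^c$ for a sufficiently large absolute constant $c$. With probability at least $1-N^{-9}$ over the inputs, the following holds simultaneously for all losses satisfying A2 and all initial points whose run is $\Lambda$-stable.*

*There is a set $\mathcal S$ containing all but at most $Kd/N$ examples, with these properties.*

1. *For $\beta\in\mathcal S$, retraining converges to a strict local minimum of $C_\beta$, the matrix $J_\beta$ is positive definite, and $\sup_t|w_t^\beta-w_t|\le K\sqrt d/N$.*

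2. *The errors of linear unlearning satisfy*

$$\Big(\frac1N\sum_{\beta\in\mathcal S}|\widehat w_\beta-\widetilde w_\beta|^2\Big)^{1/2}\le\frac{Kd}{N^2},\qquad\frac1N\sum_{\beta\in\mathcal S}|z_\beta(\widehat w_\beta)-z_\beta(\widetilde w_\beta)|\le\frac{Kd}{N^2}. \tag{15}$$

3. *If also $0\le\ell_\alpha\le\Lambda$, then*

$$\boxed{\ |E_{\rm LOO}-\widetilde E_{\rm LOO}|\le\frac1N\sum_{\beta=1}^N|\epsilon_\beta(\widehat w_\beta)-\epsilon_\beta(\widetilde w_\beta)|\le\frac{Kd}{N^2}.\ } \tag{16}$$

**Proof** Use $\sqrt Nw$ as the weight vector, and multiply $\ell_\alpha$ and $Q$ by $\eta$. This does not affect the runs or the Newton step. Keeping the same symbols, we now have

$$C(w)=\sum_\alpha\ell_\alpha(P_\alpha w)+\tfrac12w^\top Qw,\qquad w_{t+1}=w_t-\nabla C(w_t).$$

*Step 1: the set $\mathcal S$.* The limit $\widehat w$ is stationary. Put $J=\nabla^2C(\widehat w)$. Letting $s\to\infty$ in (6), with $t-s=j$ fixed, gives $\|(I-J)^j\|\le\Lambda e^{-j/\Lambda}$ for all $j$. Since $J$ is symmetric, $\|I-J\|\le e^{-1/\Lambda}$, and so $\|J^{-1}\|\le2\Lambda$. Theorem 1 therefore applies with $T=1$, $A=Q$ and $D_\alpha=\ell''_\alpha(P_\alpha\widehat w)$. We write $G_{\alpha\beta}=P_\alpha J^{-1}P_\beta^\top$.

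Next take $T=2\lceil B^3\log N\rceil$. On sequences $(\delta_1,\dots,\delta_T)$, with $\delta_0=0$, define

$$(\mathcal L\delta)_t=\delta_t-M_{t-1}\delta_{t-1}.$$

This operator has the form (8). Its nonrandom part is $(A\delta)_t=\delta_t-(I-Q)\delta_{t-1}$. Its coefficient matrices $\mathcal D_\alpha$ have the subdiagonal blocks $\ell''_\alpha(P_\alpha w_{t-1})$ and are otherwise zero. The inverse of $\mathcal L$ is block lower triangular with blocks $M_{t-1}\cdots M_s$, so (6) gives $\|\mathcal L^{-1}\|\le2\Lambda^2$. Theorem 1 applies again, and we denote its matrices by $\mathcal G_{\alpha\beta}$. The operator $\mathcal L_\beta$ is obtained by replacing $M_t$ with $M_t^\beta=I-\nabla^2C_\beta(w_t)$.

The event $\Omega$ and both applications hold with probability at least $1-3N^{-10}\ge1-N^{-9}$. The rest of the proof is deterministic. Put

$$\sigma_\beta^2=\sum_{\alpha:\,\alpha\ne\beta}\big(\|G_{\alpha\beta}\|_F^4+\|\mathcal G_{\alpha\beta}\|_F^4\big),\qquad\text{so that}\qquad\sum_\beta\sigma_\beta^2\lesssim\gamma^2. \tag{17}$$

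Let $\mathcal S$ consist of the $\beta$ with $\|\mathcal L_\beta^{-1}\|\le B$ and $\sigma_\beta\le1/K_0$. Here $K_0\lesssim1$ will be taken large enough; the implied constants in Steps 2–4 do not depend on it. The number of excluded examples is $\lesssim\gamma+K_0^2\gamma^2\lesssim\gamma$.

Fix $\beta\in\mathcal S$, and define the seminorm

$$[\delta]=\Big(\sum_{\alpha\ne\beta}|P_\alpha\delta|^4\Big)^{1/4}\le\Gamma|\delta|.$$

Let $\rho_w(\delta)=\nabla C_\beta(w+\delta)-\nabla C_\beta(w)-\nabla^2C_\beta(w)\delta$. By A2 and (7),

$$|\rho_w(\delta)|\le\Gamma^2[\delta]^2,\qquad\|\nabla^2C_\beta(w+\delta)-\nabla^2C_\beta(w)\|\le\Gamma^3[\delta]. \tag{18}$$

*Step 2: the first $T$ iterations.* We linearize along the run, as in (Luo, Ren & Barber, 2023):

$$\delta_0=0,\qquad\delta_{t+1}=M_t^\beta\delta_t+\nabla\epsilon_\beta(w_t).$$

Then $\mathcal L_\beta\delta=\mathbf P_\beta^\top h$ with $|h|\le\Lambda\sqrt T$, so $|\delta|\lesssim\sqrt\gamma$. The same equation can be written as $\mathcal L\delta=\mathbf P_\beta^\top h'$, where $h'=h+\mathcal D_\beta\mathbf P_\beta\delta$ and $|h'|\lesssim1$. Hence $\mathbf P_\alpha\delta=\mathcal G_{\alpha\beta}h'$, and $[\delta_t]^2\lesssim\sigma_\beta$.

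The error $e_t=w_t^\beta-w_t-\delta_t$ satisfies $(\mathcal L_\beta e)_t=-\rho_{w_{t-1}}(\delta_{t-1}+e_{t-1})$. The inverse of $\mathcal L_\beta$ is block lower triangular, with blocks of norm at most $B$. By (18), for some $K_1\lesssim1$,

$$|e_t|\le K_1\Big(\sigma_\beta+\max_{s<t}|e_s|^2\Big).$$

If $K_0\ge4K_1^2$, induction gives $|e_t|\le2K_1\sigma_\beta$ for all $t\le T$.

*Step 3: positivity of $J_\beta$.* Put $M^\beta=I-J_\beta$. By (6) and the choice of $T$, for $t\ge T/2$,

$$|w_t-\widehat w|,\quad\|M_t^\beta-M^\beta\|,\quad|\nabla\epsilon_\beta(w_t)-g_\beta|\ \le\ N^{-B}. \tag{19}$$

Let $M^\beta v=\lambda v$ with $|v|=1$. Define $u_t=\lambda^{t-T/2-1}v$ for $T/2<t\le T$, and $u_t=0$ otherwise. By (19), $|\mathcal L_\beta u|\le1+N^{-B}|u|$. Since $|u|\le B|\mathcal L_\beta u|$, we get $|u|\le2B$, that is,

$$\sum_{0\le j<T/2}\lambda^{2j}\le4B^2.$$

Put $\mu=1/(40B^2)$. If $|\lambda|>1-\mu$, every term with $j\le10B^2$ is at least $1/2$, a contradiction. Thus $\|M^\beta\|\le1-\mu$, and $J_\beta\succeq\mu I$.

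*Step 4: convergence of retraining.* Let $\delta^*=J_\beta^{-1}g_\beta$, so that $|\delta^*|\lesssim\sqrt\gamma$. As in Step 2,

$$J\delta^*=P_\beta^\top v_\beta,\qquad v_\beta=\ell'_\beta(P_\beta\widehat w)+D_\beta P_\beta\delta^*,\qquad P_\alpha\delta^*=G_{\alpha\beta}v_\beta. \tag{20}$$

Here $|v_\beta|\lesssim1$, and therefore $[\delta^*]^2\lesssim\sigma_\beta$.

Consider the ball of radius $B^{-3}$ about $\widetilde w_\beta=\widehat w+\delta^*$. By (18), for large enough $K_0$, we have $\|\nabla^2C_\beta-J_\beta\|\le\mu/2$ throughout this ball. Also $\nabla C_\beta(\widetilde w_\beta)=\rho_{\widehat w}(\delta^*)$ has norm $\lesssim\sigma_\beta$, which is at most $\mu B^{-3}/2$ for large enough $K_0$. The gradient descent map of $C_\beta$ thus sends the ball into itself and contracts it by the factor $1-\mu/2$. Its fixed point is a strict local minimum, at distance $\lesssim\sigma_\beta$ from $\widetilde w_\beta$.

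It remains to check that retraining enters the ball. We have

$$\delta_{t+1}-\delta^*=M_t^\beta(\delta_t-\delta^*)+(M_t^\beta-M^\beta)\delta^*+\nabla\epsilon_\beta(w_t)-g_\beta.$$

For $t\ge T/2$, use (19) and $\|M_t^\beta\|\le1-\mu/2$. Together with the crude bounds $|\delta^*|\le B^3$ and $|\delta_{T/2}|\le B^2T$, this gives

$$|\delta_T-\delta^*|+|w_T-\widehat w|\le5B^3T\,N^{-B/80}\le\tfrac12B^{-3}.$$

The last inequality holds because $B>10^8$. For large enough $K_0$ we also have $|e_T|\le B^{-3}/2$, so $w_T^\beta$ lies in the ball. Hence the fixed point is $\widehat w_\beta$, and

$$|\widehat w_\beta-\widetilde w_\beta|\lesssim\sigma_\beta. \tag{21}$$

Since $\sigma_\beta\lesssim\gamma$, Step 2 gives $|w_t^\beta-w_t|\lesssim\sqrt\gamma$ for $t\le T$. Contraction and (19) extend this to $t>T$. Distances in the original weights are smaller by the factor $\sqrt N$. This proves part 1 and, with (17), the first bound in (15).

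*Step 5: the omitted example.* Applied directly to $z_\beta$, the bound (21) loses a factor $\sqrt d$. We recover it from part 2 of Theorem 1.

Write $e=\widehat w_\beta-\widetilde w_\beta$ and $\widehat z_\alpha=P_\alpha\widehat w$, and put

$$\psi_\alpha(u)=\ell'_\alpha(\widehat z_\alpha+u)-\ell'_\alpha(\widehat z_\alpha)-D_\alpha u.$$

Stationarity of $\widehat w_\beta$ says that $J_\beta e=-\rho_{\widehat w}(\delta^*+e)$. The resolvent identity gives $P_\beta J_\beta^{-1}=V_\beta P_\beta J^{-1}$, where $V_\beta=I+P_\beta J_\beta^{-1}P_\beta^\top D_\beta$ has norm $\lesssim1$. By (20),

$$P_\beta e=-V_\beta\sum_{\alpha\ne\beta}G_{\alpha\beta}^\top\,\psi_\alpha(G_{\alpha\beta}v_\beta+P_\alpha e).$$

Assumption A2 implies

$$\big|\psi_\alpha(u+u')-\tfrac12\ell'''_\alpha(\widehat z_\alpha)[u,u]\big|\le\Lambda\big(|u|^3+|u||u'|+|u'|^2\big).$$

By Cauchy–Schwarz and (21), the contribution of these remainders to $|P_\beta e|$ is

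$$\lesssim\sum_{\alpha\ne\beta}\big(\|G_{\alpha\beta}\|_F^4+\|G_{\alpha\beta}\|_F^2|P_\alpha e|+|P_\alpha e|^2\big)\lesssim\sigma_\beta^2.$$

Consequently,

$$|P_\beta e|\lesssim\Big|\sum_{\alpha\ne\beta}G_{\alpha\beta}^\top\,\ell'''_\alpha(\widehat z_\alpha)[G_{\alpha\beta}v_\beta,G_{\alpha\beta}v_\beta]\Big|+\sigma_\beta^2. \tag{22}$$

Expand the sum in coordinates, and take the entries of $v_\beta$ outside. What remains are at most $k^6$ sums of the form $\Lambda\sum_{\alpha\ne\beta}b_\alpha q(G_{\alpha\beta})$. In each, $b_\alpha$ is a fixed entry of $\ell'''_\alpha(\widehat z_\alpha)/\Lambda$ and does not depend on $\beta$. Part 2 of Theorem 1 and (17) now give

$$\sum_{\beta\in\mathcal S}|z_\beta(\widehat w_\beta)-z_\beta(\widetilde w_\beta)|\lesssim\gamma+\gamma^2\lesssim\gamma.$$

This is the second bound in (15). Finally, the original losses are $\Lambda$-Lipschitz, and each of the $\lesssim\gamma$ excluded examples contributes at most $\Lambda/N$ to (16). This proves part 3. ■

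No example is excluded when $Kd<N$. For fixed $\Lambda$, the error (16) is $o(1/N)$ whenever $d=o(N/\log^cN)$. The dependence on $\Lambda$ is polynomial, so the theorem remains informative when $\Lambda$ grows like a small power of $N$.

Networks of tanh units with squared error and bounded targets have bounded losses and derivatives as long as $a$ stays bounded. To apply the theorem, multiply the losses by a smooth cutoff in $a$ that equals one within distance one of the full run. By part 1, the runs with $\beta\in\mathcal S$ never meet the cutoff once $K\sqrt d<N$. The bound (16) then holds for the original network, with the losses in (4) clipped at $\Lambda$.

Hansen and Larsen make one further approximation: they replace $\epsilon_\beta(\widetilde w_\beta)$ by $\epsilon_\beta(\widehat w)+g_\beta^\top J_\beta^{-1}g_\beta$. For $\beta\in\mathcal S$, this changes the term by at most $\Lambda|P_\beta\delta^*|^2\lesssim\gamma^2$. Their estimator, with its terms clipped to $[0,\Lambda]$, therefore has error $\lesssim d^2/N^2$. The extra factor $d$ is already visible in least squares, where the linearization changes a term by the fraction $h^2$, and the leverages $h$ average $d/N$. With many inputs it is better to evaluate the loss at $\widetilde w_\beta$, as in (Beirami *et al.*, 2017) and (Rad & Maleki, 2020).

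## 3 Learning From Independent Examples

In this section the pairs $(x_\alpha,y_\alpha)$ are independent and identically distributed, $\ell_\alpha=\ell(y_\alpha,\cdot)$ takes values in $[0,\Lambda]$, and $w_0$ is nonrandom. Assumptions A1–A3 remain in force.

### 3.1 Stability Of Training

Condition (6) holds whenever it holds for training on infinitely many examples, provided that $d/N$ is below a constant. The proof follows the uniform convergence approach of (Mei, Bai & Montanari, 2018).

**Theorem 3** *Suppose that gradient descent on $\mathbb EC$ from $w_0$ is $\Lambda$-stable. There are $c_1>0$ and $\Lambda'\ge\Lambda$, depending only on $\Lambda$, such that for $d\le c_1N$ the run (2) is $\Lambda'$-stable with probability at least $1-e^{-c_1N}$.*

**Proof** Constants here may depend on $\Lambda$. Let $\Psi$ and $\bar\Psi$ be the update maps for $C$ and $\mathbb EC$, and let $\bar w$ be the limit of the population run. Fix $\varepsilon>0$. We first show that, for small enough $d/N$ and with exponentially small failure probability,

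$$|\Psi-\bar\Psi|\le\varepsilon,\qquad\|\Psi'-\bar\Psi'\|\le\varepsilon\qquad\text{on }\{|w-\bar w|\le\Lambda+1\}. \tag{23}$$

Let $w$ range over a $\nu$-net of this ball, and let $u$ range over a $1/4$-net of the unit sphere. For fixed $\nu$ there are $e^{O(d)}$ such pairs. The variables $u^\top\nabla\epsilon_\alpha(w)$ and $u^\top\nabla^2\epsilon_\alpha(w)u$ are sub-exponential by (5). Bernstein's inequality therefore gives any prescribed constant accuracy on the nets.

For $|w-w'|\le\nu$ and any $h>0$,

$$\big|u^\top\big(\nabla^2\epsilon_\alpha(w)-\nabla^2\epsilon_\alpha(w')\big)u\big|\le\Lambda h^2|z_\alpha(w-w')|+2\Lambda|z_\alpha(u)|^2\,\mathbf 1\{|z_\alpha(u)|>h\}.$$

For large $h$, the average of the last term is small for all $u$ in the net, again by Bernstein's inequality. The average of the first term is at most $\Lambda h^2\|P\|\nu$, and $\|P\|=O(1)$ outside an event of probability $2e^{-N}$. On that same good event $\Psi$ is Lipschitz with constant $O(1)$. The maps $\bar\Psi$ and $\bar\Psi'$ are also Lipschitz with constants $O(1)$, since $\mathbb E|z_\alpha(u)|^3=O(1)$. Choosing $h$, then $\nu$, and then the bound on $d/N$ proves (23).

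As in Step 1 of Theorem 2, $\|\bar\Psi'(\bar w)\|\le e^{-1/\Lambda}$. For small $\varepsilon$, (23) makes $\Psi$ a contraction, with factor $1-1/(4\Lambda)$, of a ball about $\bar w$ of constant radius $r_0\le1$. The population run is within $r_0/2$ of $\bar w$ after a bounded number $t_0$ of steps. For small $\varepsilon$, the actual run stays within $r_0/2$ of it until then, and so enters the ball. The first $t_0$ matrices $M_t$ have bounded norm, and all later ones have norm at most $1-1/(4\Lambda)$. This gives (6) with some $\Lambda'$. ■

### 3.2 Estimating The Generalization Error

Let $\epsilon_0(w)$ be the loss on a fresh example, and let $E_{\rm test}(w)$ be its mean over that example.

**Theorem 4** *Let $p_0$ be the probability that the run is not $\Lambda$-stable. Then*

$$\big|\mathbb E\widetilde E_{\rm LOO}-\mathbb EE_{\rm test}(\widehat w_1)\big|\lesssim\frac d{N^2}+p_0,\qquad\mathbb E\big(\widetilde E_{\rm LOO}-E_{\rm test}(\widehat w)\big)^2\lesssim\frac1N+p_0.$$

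**Proof** Independence gives $\mathbb EE_{\rm LOO}=\mathbb EE_{\rm test}(\widehat w_1)$, so the first claim follows from (16). By exchangeability and part 1 of Theorem 2,

$$s:=\mathbb E\big(\epsilon_0(\widehat w_1)-\epsilon_0(\widehat w)\big)^2\lesssim d/N^2+p_0.$$

The rest is the usual stability argument; see (Kumar *et al.*, 2013) and (Zou, Rad & Maleki, 2026). Let $Z_\beta=\epsilon_\beta(\widehat w_\beta)-E_{\rm test}(\widehat w_\beta)$, and let $\mathbb E_j$ average over example $j$. Since $\mathbb E_\beta Z_\beta=0$,

$$\mathbb EZ_1Z_2=\mathbb E(Z_1-\mathbb E_2Z_1)(Z_2-\mathbb E_1Z_2)\le\mathbb E(Z_1-\mathbb E_2Z_1)^2.$$

Replacing example 2 by an independent copy bounds the right side by $\frac12\mathbb E(\epsilon_0(\widehat w_1)-\epsilon_0(\widehat w_2))^2\le2s$. The average of the $Z_\beta$ thus has mean square at most $\Lambda^2/N+2s$. The average of $E_{\rm test}(\widehat w_\beta)-E_{\rm test}(\widehat w)$ has mean square at most $s$. Combining these bounds with (16) proves the second claim. ■

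### 3.3 Ensemble Predictions

For a fixed network that can represent the regression function, Theorem 3 of (Hansen & Larsen, 1996) states that the equally weighted ensemble and the single network have the same expected test error to $o(1/N)$. In the leave-one-out case we can compare the predictions themselves, for growing $d$ and without the representability assumption.

**Theorem 5** *Let $F(x,w)=\varphi(Wx,a)$, where $\varphi$ and its first two derivatives are bounded by $\Lambda$. On the event of Theorem 2, every $\Lambda$-stable run satisfies*

$$\mathbb E_x\Big|\frac1N\sum_\beta F(x,\widehat w_\beta)-F(x,\widehat w)\Big|\lesssim\frac{d+|\nabla R(\widehat w)|}{N^2},$$

*where $x$ is a fresh input.*

**Proof** Use the scaling from the proof of Theorem 2, and write $\delta_\beta^*=J_\beta^{-1}g_\beta$. By (20),

$$J\sum_{\beta\in\mathcal S}\delta_\beta^*=\sum_{\beta\in\mathcal S}g_\beta+\sum_{\beta\in\mathcal S}P_\beta^\top D_\beta P_\beta\delta_\beta^*.$$

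Since $\sum_\beta g_\beta=-\nabla R(\widehat w)$, the first sum has norm $\lesssim|\nabla R(\widehat w)|+\gamma$. The second has norm $\lesssim\gamma\sqrt N$, because $|P_\beta\delta_\beta^*|\lesssim\gamma$ and $\|P\|\le\Gamma$. By (17) and (21), also $\sum_{\mathcal S}|\widehat w_\beta-\widetilde w_\beta|\lesssim\gamma\sqrt N$. In the original scaling, these bounds give

$$\Big|\frac1N\sum_{\beta\in\mathcal S}(\widehat w_\beta-\widehat w)\Big|\lesssim\frac{d+|\nabla R(\widehat w)|}{N^2}.$$

Expand $F(x,\widehat w_\beta)$ about $\widehat w$, and use $\|\mathbb Exx^\top\|\le2\Lambda^2$. The last display bounds the average of the linear terms. Each remainder has mean $\lesssim|\widehat w_\beta-\widehat w|^2\lesssim d/N^2$. The excluded examples contribute $\lesssim d/N^2$. ■

## 4 Analytical Example

A single unit shows that (16) is optimal up to logarithms.

**Theorem 6** *There is an absolute $c_0>0$ with the following property. Let $1\le d\le c_0N$, and take standard Gaussian inputs, the loss $1-\cos(w^\top x-y)$, $R(w)=N|w|^2/2$ and $\eta=1$. Then targets and a 2-stable run can be chosen, as functions of the inputs, so that with probability at least $1/2$ all retrainings converge and*

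$$E_{\rm LOO}-\widetilde E_{\rm LOO}\ge\frac d{20N^2}.$$

**Proof** Put

$$s_\alpha=\operatorname{sign}x_{\alpha1},\quad u_\alpha=\frac{s_\alpha x_\alpha}{\sqrt N},\quad w_0=-\frac1N\sum_\alpha s_\alpha x_\alpha,\quad y_\alpha=w_0^\top x_\alpha-\frac\pi2s_\alpha.$$

In the coordinate $v=\sqrt N(w-w_0)$, the losses are $1+\sin(u_\alpha^\top v)$, and

$$C=\text{const}+\tfrac12|v|^2+\sum_\alpha\big(\sin(u_\alpha^\top v)-u_\alpha^\top v\big).$$

The point $v=0$ is stationary with Hessian $I$, so the run is 2-stable. Linear unlearning gives $v=u_\beta$. Retraining iterates

$$\Psi_\beta(v)=u_\beta+\sum_{\alpha\ne\beta}\big(1-\cos(u_\alpha^\top v)\big)u_\alpha,$$

and its first step also reaches $u_\beta$.

Let $\kappa_{\alpha\beta}=u_\alpha^\top u_\beta$, and now put $\sigma_\beta^2=\sum_{\alpha\ne\beta}\kappa_{\alpha\beta}^4$. Then $\mathbb E\sum_\beta\sigma_\beta^2\le9\gamma^2$. For small $c_0$, with probability at least $3/4$,

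$$\|X\|\le2\sqrt N,\qquad\max_\beta|u_\beta|\le1,\qquad\sum_\beta\sigma_\beta^2\le100\gamma^2.$$

On this event $|\Psi_\beta(u_\beta)-u_\beta|\le\sigma_\beta$ and $\|\Psi'_\beta(v)\|\le4(\sqrt{\sigma_\beta}+|v-u_\beta|)$. Thus $\Psi_\beta$ is a $1/2$-contraction of the ball of radius $2\sigma_\beta$ about $u_\beta$. Retraining converges to a point $u_\beta+e_\beta$ with $|e_\beta|\le2\sigma_\beta$. The fixed point equation gives

$$u_\beta^\top e_\beta=\tfrac12\sum_{\alpha\ne\beta}\kappa_{\alpha\beta}^3+O(\sigma_\beta^2).$$

Expanding the losses, we obtain

$$N(E_{\rm LOO}-\widetilde E_{\rm LOO})=\tfrac12Z+O(\gamma^2),\qquad Z=\sum_{\alpha\ne\beta}\cos\big(\min(|u_\beta|^2,1)\big)\,\kappa_{\alpha\beta}^3,$$

with absolute implied constants.

Write $\sqrt Nu_\beta=t=(t_1,t_\perp)$, so that $t_1\ge0$. Gaussian integration gives

$$\mathbb E[\kappa_{\alpha\beta}^3\mid u_\beta]=N^{-3}\sqrt{2/\pi}\,\big(2t_1^3+3t_1|t_\perp|^2\big)\ge N^{-3}t_1|t|^2.$$

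Since $\mathbb E\,t_1|t|^2=\sqrt{2/\pi}\,(d+1)$ and $\cos1>1/2$, we have $\mathbb EZ\ge\gamma/4$. Terms of $Z$ with disjoint index pairs are independent, so $\operatorname{Var}Z\le4N^3\,\mathbb E\kappa_{12}^6=O(\gamma^3)$. By Chebyshev's inequality, $Z\ge\gamma/8$ with probability $1-O(\gamma)$. Taking $c_0$ small completes the proof. ■

In particular, under the assumptions of Theorem 2, the accuracy $o(1/N)$ cannot be extended to $d$ proportional to $N$.

## 5 Conclusion

Linear unlearning reproduces the leave-one-out test error of a stably trained network to within $d/N^2$, up to logarithms, and this rate is attained. The bound holds for non-convex costs, uniformly over the targets and over all stable runs. With independent examples it yields a root-$N$ estimate of the test error, again up to logarithms, whenever training is stable with probability $1-O(1/N)$.

The results concern retraining by gradient descent from a common initial point, and they use the exact Hessian. They make no claim about global minimization or the Gauss-Newton approximation. Nonsmooth regularizers, which the convex theory can treat, are not covered. Discrete or serially dependent inputs and hidden layers of width comparable to $N$ are also outside the present analysis.
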